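# A Square-Root Law for Learning from Unreliable Language Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Language feedback tells an agent which requirement its action violated, but the explanation, or the agent's reading of it, can be wrong. We determine how much of this error can be tolerated. Suppose that there are $K$ latent constraints, that each named constraint is false with probability at most $\eta$, and that no trusted detector is available to check the names. We prove that polynomially many rounds suffice for every constraint class **if and only if $\eta=O(K^{-1/2})$**. Above this threshold, the logarithm of the minimax number of rounds is $\eta^2K$ up to a factor $O(\log(1/\eta))$. No bound depends on the number of actions or candidate constraints. A generator that accepts soft constraints attains the order of the threshold in $O(K\log K)$ rounds, whereas a black-box generator of hard constraints tolerates only $\eta=O(\log K/K)$. For $\eta\gg\sqrt{\log K/K}$ and adaptive feedback, efficient learning takes $\Theta(\eta K)$ trusted tests. Finally, every finite constraint language either tolerates a constant error rate or has threshold $K^{-1/2}$ up to a factor $O(\sqrt{\log K})$.

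## 1 Introduction

Language feedback is useful because it gives reasons. A traveler who rejects an itinerary with "we cannot visit the museum unless we arrive by noon" has stated a rule for all later itineraries. If the user has $K$ requirements and every reason is read correctly, an agent that enforces what it hears succeeds within $K+1$ rounds. One misread reason, however, can exclude every acceptable action. When the accumulated constraints become inconsistent, nothing shows which of them is to blame.

Li, Jiang and Li (2026) formalize this problem as exploration over latent constraints. Their algorithm, TRACE, checks each named constraint against a violation detector before enforcing it. Their guarantees assume that the detector never raises a false alarm, and their bound in terms of $K$ also assumes that every extracted name is true. Their experiments show that this trust matters: replacing a rule-based detector by a language model lowers the success rate of their falsification variant from 57% to 21%. This raises the question that we study:

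> *How accurate must explanations be for an agent to learn from them when it has no trusted way to check them?*

One might expect a small constant error rate to be harmless, since actions can be repeated. One might instead expect to need an error rate near $1/K$, so that a whole run is free of mistakes. The answer is $1/\sqrt K$. At this rate the learner can hear about $\sqrt K$ adversarially chosen false constraints and still succeed, however the constraints interact.

The square root arises as follows. A pool of about $K$ named constraints contains about $\eta K$ false ones. An action that violates as few pooled constraints as possible therefore violates about $\eta K$ at most. If the feedback on this action stays within the pool, some constraint is named with frequency at least about $1/(\eta K)$. A false constraint is named with frequency at most $\eta$. Repetition thus certifies a constraint when $\eta^2K\ll1$. Error-correcting codes show that no learner does substantially better.

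We make three contributions. *First,* we prove the square-root law, and we place the minimax complexity between two classical quantities of coding theory (Theorems 1 and 2). *Second,* we determine the resources needed to reach the threshold and to pass it: soft constraints for the former, and $\Theta(\eta K)$ trusted tests for the latter (Theorems 3 and 4). *Third,* we classify all finite constraint languages (Theorem 5). Up to a factor $O(\sqrt{\log K})$, the square-root threshold already governs ordinary if-then requirements.

## 2 Problem Formulation

### 2.1 Exploration with unreliable identification

**Actions and latent constraints.** Let $\mathcal X$ be a finite action space and $\mathcal H$ a finite class of candidate constraints. For $C\subseteq\mathcal H$, let $\mathrm{Region}(C)$ be the set of actions satisfying every member of $C$. The user holds an unknown set $C^*\subseteq\mathcal H$ with $|C^*|\le K$ and $\mathrm{Region}(C^*)\ne\emptyset$. Members of $C^*$ are *true*, and all other constraints are *false*. We write $x^*$ for a fixed action in $\mathrm{Region}(C^*)$.

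**Feedback.** In round $t$ the learner plays an action $x_t$. If $x_t\in\mathrm{Region}(C^*)$, the action is *accepted* and the episode ends. Otherwise the learner receives a *name* $c_t\in\mathcal H$.

**Assumption 1 (Error rate $\eta$).** The action $x_t$ violates $c_t$, and
$$\Pr[c_t\notin C^*\mid\text{history},\,x_t]\le\eta .$$

The feedback channel is otherwise arbitrary and may choose both true and false names adaptively. It is *stationary* if, for the given instance, the conditional law of $c_t$ depends only on $x_t$. All our upper bounds hold for adaptive channels. All lower bounds except Theorem 4(b) use stationary channels.

**Objective.** Let $T^*(K,\eta)$ be the least $T$ with the following property: for every $(\mathcal X,\mathcal H)$, some learner is accepted within $T$ rounds with probability at least $1/2$, for every $C^*$ and every channel satisfying Assumption 1. The learner knows $\mathcal X,\mathcal H,K$ and $\eta\in(0,1)$. Restarting $\lceil\log_2(1/\delta)\rceil$ times raises the success probability to $1-\delta$. Unmarked logarithms are natural.

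**Relation to TRACE.** We remove the detector, sound extraction, and all gap conditions from the model of Li et al. In exchange, we assume that acceptance is observed and that any rejected action can yield a name. Missed names are easy to allow. Suppose a rejection yields a violated name only with probability at least $p_{\rm ext}$, and Assumption 1 holds conditionally on this event. Replaying each action until it yields a name then costs an expected factor of at most $1/p_{\rm ext}$.

### 2.2 Algorithmic interfaces

**Generators.** For $\alpha\ge1$, an *$\alpha$-generator* receives a hard set $C$ and a soft set $W$. It reports that $\mathrm{Region}(C)$ is empty if this is so. Otherwise it returns an action of $\mathrm{Region}(C)$ that violates at most $\alpha$ times the minimum number of members of $W$, where the minimum is over $\mathrm{Region}(C)$. A *hard generator*, such as the one in TRACE, allows only $W=\emptyset$. A *black-box learner* knows $\mathcal H$ and can evaluate constraints on actions, but has access to $\mathcal X$ only through its generator.

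**Trusted tests.** Fix a nonempty set $\mathcal X^*\subseteq\mathrm{Region}(C^*)$ of optimal actions. A set $C$ is *viable* if $\mathrm{Region}(C)$ meets $\mathcal X^*$. A *trusted test* reports whether a given set is viable. It idealizes one test window of TRACE. Trusted tests are available only in Theorem 4.

## 3 Algorithms for Commitment Without a Detector

TRACE tests a constraint by playing actions that satisfy it. The algorithms below gather evidence for a constraint from actions that violate it. They keep the violated set small, which forces the feedback to repeat itself.

**Clause commitment.** Algorithm 1 commits to statements of the form "at least one of these constraints is true". We call such a set of constraints a *clause*.

> **Algorithm 1** (clause length $\ell$, phase length $n$, number of phases $P$)
>
> Start with an empty pool $W$ and no clauses. In each phase:
>
> 1. Among actions satisfying at least one member of every clause, choose an action $x$ that violates the fewest members of $W$. Stop if there is none. Let $F$ be the set of members of $W$ that $x$ violates.
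> 2. Play $x$ for $n$ rounds.
> 3. If at least $n/2$ rounds return names outside $W$, choose one such round uniformly and add its name to $W$.
> 4. Otherwise, add the clause consisting of the $\min\{\ell,|F|\}$ members of $F$ named most often in this phase.

**Soft commitment.** Below a small constant multiple of $K^{-1/2}$, single constraints can be certified. Algorithm 2 keeps a constraint soft until its score shows that it is named too often to be false.

> **Algorithm 2** (threshold $r$, decay $\gamma$)
>
> Start with $C=W=\emptyset$. In each round:
>
> 1. Play the action $x_t$ that the generator returns on $(C,W)$, and receive $c_t$. Stop if the region is empty.
> 2. For each $c\in W$ violated by $x_t$, set $s(c)\leftarrow\max\{0,s(c)-\gamma\}$.
> 3. If $c_t\in W$, add $1$ to $s(c_t)$, and move $c_t$ to $C$ if $s(c_t)\ge r$.
> 4. Otherwise, with probability $1/r$, add $c_t$ to $W$ with score $s(c_t)=0$.

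Both algorithms admit names to the pool at random. This keeps the number of false pooled constraints at $O(\eta K)$ even when the run is much longer than $K$ rounds.

## 4 Theoretical Analysis

We state the results here and prove them in Appendix B.

### 4.1 The square-root law

**Theorem 1 (Square-root law).** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all sufficiently large $K$ and all $K^{-1/2}\le\eta\le1/2$,*
$$\kappa_1\big(\eta^2K+\eta\sqrt K\log K\big)\;\le\;\log T^*(K,\eta)\;\le\;\kappa_2\,\eta^2K\log\frac1\eta .$$
*Consequently, for any sequence $\eta_K\in(0,1/2]$,*
$$T^*(K,\eta_K)\le K^{O(1)}\quad\Longleftrightarrow\quad\eta_K=O(K^{-1/2}).$$

The threshold has no logarithmic slack. At $\eta=a/\sqrt K$ with $a\ge1$, the complexity lies between $K^{\Omega(a)}$ and $K^{O(a^2)}$.

The lower bound uses an extractor that simply blames a random feature of the action. If almost every feature is indeed wrong, this extractor is correct with probability at least $1-\eta$ and conveys no information.

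The remaining gap in the exponent is tied to a long-standing gap in coding theory. Let $A(K,\eta)$ be the largest size of a code $Y\subseteq[q]^m$, over all $m,q$ with $mq\le K$, whose distinct words agree in at most $\eta m$ positions. Let $M(N,d)$ be the largest size of a *$d$-cover-free* family of subsets of $[N]$, that is, a family in which no member lies in the union of at most $d$ others.

**Theorem 2 (Codes and cover-free families).** *For $\eta\le1/8$,*
$$\tfrac12A(K,\eta)\;\le\;T^*(K,\eta)\;\le\;O(K^3/\eta)\cdot M\big(5K,\lfloor 1/(4\eta)\rfloor\big).$$

Fix a small $\eta$ and let $K\to\infty$. To our knowledge, the best constructions of these cover-free families have exponent of order $\eta^2K$, and the best upper bounds on these codes have exponent of order $\eta^2K\log(1/\eta)$. Improving the order of either side of Theorem 1 in this regime would improve one of those bounds.

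### 4.2 Generators and trusted tests

**Theorem 3 (Soft versus hard generation).** *Let $\alpha\ge1$ and $\eta\le1/2$.*

*(a) Suppose $B:=1/(768\,\alpha\eta^2K)\ge4$. Set $r=1+\lceil\log_B(48K)\rceil$ and $\gamma=\eta B$. With any $\alpha$-generator, Algorithm 2 is accepted within $24rK$ rounds with probability at least $1/2$.*

*(b) In the worst case, a black-box learner with an $\alpha$-generator needs a total of at least*
$$2^{\min\{\alpha\eta^2K,\ \eta K\}/24-3}$$
*rounds and generator calls to succeed with probability $1/2$.*

*(c) With a hard generator, polynomially many rounds and calls suffice for a black-box learner if and only if $\eta=O(\log K/K)$.*

For $\alpha=1$, part (a) gives $O(K\log K)$ rounds when $\eta\le1/(56\sqrt K)$. It gives $O(K)$ rounds, as in the error-free case, when $\eta\le K^{-1/2-\epsilon}$ for a fixed $\epsilon>0$. For $\alpha\le K/\log K$, parts (a) and (b) locate the tolerable error rate at $1/\sqrt{\alpha K}$ up to a factor $O(\sqrt{\log K})$.

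**Theorem 4 (Number of trusted tests).** *Let $1/K\le\eta\le1/2$.*

*(a) A learner with a hard generator can succeed with probability $1/2$ using at most $6K$ rounds and $16\eta K+4$ trusted tests.*

*(b) For some $(\mathcal X,\mathcal H)$, every learner that succeeds with probability $1/2$ against adaptive channels, using at most $T$ rounds and $V$ trusted tests, satisfies*
$$T\ge2^{\eta^2K/24-3}\qquad\text{or}\qquad V\ge(\eta K-12)/240 .$$
*This holds even if a test may be any yes/no question about $C^*$.*

The need for trust therefore appears abruptly. A polynomial-round learner needs no tests when $\eta=O(K^{-1/2})$. Once $\eta=\omega(\sqrt{\log K/K})$, it needs $\Theta(\eta K)$ tests, which is already $\omega(\sqrt K)$.

### 4.3 A dichotomy for constraint languages

A *finite constraint language* $\Gamma$ is a finite set of relations over a finite domain $D$. Actions assign values in $D$ to finitely many variables, and candidate constraints apply a relation of $\Gamma$ to a tuple of variables. Let $T^*_\Gamma$ denote $T^*$ restricted to these systems.

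The *Helly number* $h(\Gamma)$ is the least $h\ge1$ such that every unsatisfiable set of constraints has an unsatisfiable subset of size at most $h$. It is finite exactly when $\Gamma$ has finite duality, or equivalently when its satisfiability problem is first-order definable (Atserias, 2005; Larose, Loten and Tardif, 2007).

**Theorem 5 (Dichotomy).** *Let $\Gamma$ be a finite constraint language and let $h=h(\Gamma)$.*

*(a) If $h<\infty$, the threshold is $1/h$:*
$$T^*_\Gamma(K,\eta)\le\frac{2K}{1-h\eta}+1\ \text{ for }\eta<\tfrac1h,\qquad T^*_\Gamma(K,\eta)\ge\tfrac12e^{2(\eta-1/h)^2\lfloor K/h\rfloor}\ \text{ for }\eta>\tfrac1h .$$

*(b) If $h=\infty$, then $T^*_\Gamma(K,\eta)\ge2^{\kappa_\Gamma\eta^2K-2}$ for a constant $\kappa_\Gamma>0$. Hence $T^*_\Gamma$ is polynomial for $\eta=O(K^{-1/2})$ and superpolynomial for $\eta=\omega(\sqrt{\log K/K})$.*

Requirements that fix a single-valued attribute, such as a release decade, have $h=2$ and tolerate any constant error rate below $1/2$. Adding requirements of the form "if $u$ then $v$" creates arbitrarily long minimal contradictions, and the tolerable rate falls to about $K^{-1/2}$.

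## Appendix A: Related Work

**Learning from language feedback.** The latent-constraint formulation and the distinction between falsification and identification are due to Li et al. (2026). Xu et al. (2025) bound regret through the transfer eluder dimension, given a hypothesis verifier for which the feedback is unbiased or nearly so. Kiyani et al. (2026) study when to pass a response from a weak verifier to a strong one. Our question is what accuracy alone guarantees, uniformly over constraint classes.

**Trial and error, and noisy counterexamples.** Bei, Chen and Zhang (2013) and Ivanyos et al. (2014) study hidden constraint problems with truthful violation oracles. The closest noise model is that of Emamjomeh-Zadeh and Kempe (2017). They tolerate constant noise when correct feedback follows shortest paths in a graph that is undirected or has short cycles through all edges. Theorem 1 determines the tolerable noise when no such structure is present. Dasgupta and Sabato (2020) allow exceptions in feature-based explanations, and Alon, Moran and Moran (2026) learn rankings under a fixed budget of lies.

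**Sources of the techniques.** The Reed–Solomon set system is due to Kautz and Singleton (1964). Counting clauses in Algorithm 1 is an interactive form of the own-subset argument for cover-free families (Füredi, 1996), which proves the bound of D'yachkov and Rykov (1982). The scores in Algorithm 2 are cumulative-sum statistics (Page, 1954). Coupling with an uninformative run is standard in statistical-query lower bounds (Blum et al., 1994). Theorem 4 uses pooled testing (Dorfman, 1943) and the density-restoring partition of Göös, Pitassi and Watson (2017). Theorem 5 uses the cancellation rule of Misra and Gries (1982) and a construction of Larose et al. (2007).

## Appendix B: Complete Theoretical Analysis

### B.1 Basic lemmas

**Lemma 6 (Tail bound).** *Let $F$ be a finite set and $Z$ a random set with $\Pr[S\subseteq Z]\le\rho^{|S|}$ for all $S\subseteq F$. If $s\ge2e\rho|F|$, then $\Pr[|Z\cap F|>s]\le2^{-s}$.*

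*Proof.* With $j=\lfloor s\rfloor+1$, the probability is at most $\binom{|F|}{j}\rho^j\le(e\rho|F|/j)^j\le2^{-j}$. ∎

A *grid* for $Y\subseteq[q]^m$ is an array of distinct constraints $c_{i,a}$, with $i\in[m]$ and $a\in[q]$, that has two properties:

- Every action violates some constraint in each row $i$.
- For every $y\in Y$, the set $C_y=\{c_{i,a}:a\ne y[i]\}$ is satisfiable.

Write $x[i]$ for the least $a$ such that $x$ violates $c_{i,a}$. If $x$ satisfies $C_y$, then $x[i]=y[i]$ for all $i$. Call $x$ *close* to $y$ if $x[i]=y[i]$ for more than $\eta m$ rows.

Every $Y$ has a *Mastermind grid*: take $\mathcal X=Y$ and let $c_{i,a}$ say "position $i$ does not have color $a$".

**Lemma 7 (Blind extraction).** *Consider a grid with $mq\le K$, and let $y$ be uniform in $Y$. Suppose every fixed action is close to $y$ with probability at most $\beta$. Then there are stationary channels under which every learner facing $C^*=C_y$ is accepted within $T$ rounds with probability at most $T\beta$. In particular, this system requires at least $1/(2\beta)$ rounds.*

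*Proof.* If $x$ is not close to $y$, the channel names $c_{i,x[i]}$ for a uniform row $i$. This name is false only when $x[i]=y[i]$, which has probability at most $\eta$. If $x$ is close but rejected, the channel names the first violated true constraint.

Consider an auxiliary run that always uses the first rule and never accepts. Its actions are independent of $y$, so with probability at least $1-T\beta$ none of its first $T$ actions is close. With shared randomness, the real run then coincides with it. An accepted action is close, so the real run is not accepted. ∎

Several proofs use the *standard parameters*
$$q=\lceil11/\eta\rceil,\qquad m=\lfloor K/q\rfloor,\qquad\text{which satisfy}\qquad 4e/q\le\eta,\quad m\ge\eta K/12-1. \tag{1}$$
Each lower bound below is trivial when $m=0$, so we assume $m\ge1$.

### B.2 Proof of Theorem 1

**Lower bound.** Take the Mastermind grid for $Y=[q]^m$ with parameters (1). Lemma 6, applied to the set of agreeing rows with $\rho=1/q$, gives $\beta\le2^{-\eta m}$. Lemma 7 yields
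$$T^*(K,\eta)\ge2^{\eta^2K/12-2}. \tag{2}$$

Next choose a prime $q\in[\sqrt K/2,\sqrt K]$ and put $m=q$. Let $Y$ consist of the value tables of the polynomials over $\mathbb F_q$ of degree at most $\lfloor\eta q\rfloor$. Distinct words agree in at most $\eta q$ positions. In the Mastermind grid for $Y$, an action is therefore close only to itself, and $\beta=1/|Y|\le q^{-\eta q}$. Hence
$$T^*(K,\eta)\ge\tfrac12\big(\sqrt K/2\big)^{\eta\sqrt K/2}. \tag{3}$$
Averaging the logarithms of (2) and (3) proves the lower bound. The additive constants are absorbed because $\eta\sqrt K\ge1$ and $K$ is large.

**Upper bound for $\eta>1/8$.** Enforce every name received, and restart after $K+1$ rounds or when the region becomes empty. The names within one attempt are distinct. With probability at least $(1-\eta)^K$, none of the first $K$ rounds gives a false name, and then the attempt is accepted. Thus
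$$T^*(K,\eta)\le(K+1)\lceil(1-\eta)^{-K}\rceil. \tag{4}$$
This suffices for $1/8<\eta\le1/2$.

**Upper bound for $\eta\le1/8$.** Put $L=32\eta K\le4K$, and run Algorithm 1 with
$$\ell=\lfloor4\eta L\rfloor+1,\qquad P=5K+\sum_{j=0}^{\ell}\binom{5K}{j},\qquad n=\Big\lceil\frac3\eta\log(4P)\Big\rceil .$$

*Step 1: a good event.* Call a phase *clean* if it has at most $2\eta n$ false names. Given the past, the number of false names in a phase is stochastically dominated by $\mathrm{Bin}(n,\eta)$. By the Chernoff bound, some phase is unclean with probability at most $Pe^{-\eta n/3}\le1/4$.

Condition on the names of a clean phase that executes line 3. The admitted name is false with probability at most $4\eta\le1/2$. This is at most $8\eta$ times the probability that it is true. At most $K$ true constraints are ever admitted, so the expected number of false admissions in clean phases is at most $8\eta K$. By Markov's inequality, this number exceeds $L$ with probability at most $1/4$.

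So with probability at least $1/2$, all phases are clean and $W$ never contains more than $L$ false constraints. We work on this event, where $|W|\le5K$.

*Step 2: every clause contains a true constraint.* Suppose this holds for all earlier clauses. Then $x^*$ is eligible in line 1. It violates only false constraints, so $|F|\le L$.

If the phase executes line 4, more than $n/2$ of its names lie in $W$, and hence in $F$. The new clause therefore accounts for more than
$$\frac n2\min\Big\{1,\frac{\ell}{|F|}\Big\}\ \ge\ \frac n2\cdot4\eta\ =\ 2\eta n$$
names. The phase is clean, so one of these names is true.

*Step 3: counting phases.* The action $x$ violates every member of the new clause and satisfies a member of each earlier clause. The clauses are therefore distinct nonempty subsets of the final pool, each of size at most $\ell$. Every completed phase adds a pool member or a clause, so at most $P-1$ phases are completed. By Step 2 the algorithm never stops in line 1. It is therefore accepted within $nP$ rounds.

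*Step 4: the size of $nP$.* Since $\eta^2K\ge1$, we have $128\eta^2K\le\ell\le129\eta^2K\le5K$. Thus
$$\sum_{j\le\ell}\binom{5K}{j}\le(5eK/\ell)^\ell\le\eta^{-2\ell},$$
and $\log(nP)=O(\eta^2K\log(1/\eta)+\log K)$. The function $\eta^2\log(1/\eta)$ increases on $(0,1/2]$, so $\eta^2K\log(1/\eta)\ge\frac12\log K$. This proves the upper bound.

The final equivalence follows from the two bounds, because $T^*$ is nondecreasing in $\eta$. ∎

### B.3 Proof of Theorem 2

For the lower bound, apply Lemma 7 to the Mastermind grid of a largest code, with $\beta=1/A(K,\eta)$.

For the upper bound, put $d=\lfloor1/(4\eta)\rfloor$ and $M=M(5K,d)$. The *pattern* of an action is the set of members of $W$ that it violates. Modify Algorithm 1 as follows.

- Keep a list $\mathcal V$ of patterns. At the start, and whenever $W$ changes, reset it to the set of patterns of all actions.
- In line 1, draw $F$ uniformly from $\mathcal V$ and choose an action with that pattern.
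- In line 4, let $\mu$ be the empirical distribution of those names that lie in $F$. Delete every $F'\in\mathcal V$ with $\mu(F')\ge4\eta$.
- Stop if $\mathcal V=\emptyset$ or $|W|>5K$.

Use $P=20KM(5K+1)$ and $n=\lceil3\eta^{-1}\log(4P)\rceil$. The good event of Step 1 in B.2 still has probability at least $1/2$. On it, $|W|\le5K$. Moreover, the pattern of $x^*$ has $\mu$-mass less than $4\eta$ and is never deleted.

We next bound the time spent with one pool. For nonempty $F\in\mathcal V$, choose a distribution $\mu_F$ on $F$ that would delete the fewest patterns. Let $N(F)$ be the set it would delete, and note that $F\in N(F)$. Line 4 cannot occur when $F=\emptyset$, and we put $N(\emptyset)=\mathcal V$.

Form a graph on $\mathcal V$ by joining each $F$ to the other members of $N(F)$. An independent set with at least two members is $d$-cover-free, because any $d$ or fewer members other than $F$ have total $\mu_F$-mass less than $4\eta d\le1$. Independent sets thus have size at most $M$. By Turán's theorem, the average degree is at least $|\mathcal V|/M-1$. The degrees sum to at most $2\sum_F(|N(F)|-1)$, so the average of $|N(F)|$ is at least $|\mathcal V|/(2M)$.

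Count the list as empty once the pool changes or the run ends. Then, whatever the channel does, each phase multiplies the expected list size by at most $1-1/(2M)$. A given pool therefore survives $20KM$ phases with a nonempty list with probability at most $2^{5K}e^{-10K}$. There are at most $5K+1$ pools, and $(5K+1)(32e^{-10})^K<0.01$.

The run is thus accepted with probability at least $0.49$, and two runs suffice. Since $M\le2^{5K}$, they use $2nP=O(K^3M/\eta)$ rounds. ∎

### B.4 Proof of Theorem 3

**Part (a).** Put $T=24rK$ and $L=192\eta K$, so that $\gamma\alpha L=1/4$. A committed constraint keeps its final score, and the state is frozen when the run ends.

*Step 1: few false admissions.* The expected number of false admissions in $T$ rounds is at most $\eta T/r=L/8$. It exceeds $L$ with probability at most $1/8$.

*Step 2: no false commitment.* Let
$$\Psi=\sum_{c\in(W\cup C)\setminus C^*}\big(B^{s(c)}-1\big)\ \ge0 .$$
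Only the terms of false constraints $c\in W$ violated by $x_t$ can change in round $t$. Let $p_c$ be the conditional probability that such a $c$ is named, so $\sum_cp_c\le\eta$. Write $u=B^{s(c)}$ for its value before the round. Line 2 changes it to $u'=\max\{1,B^{-\gamma}u\}$, and its expected value after line 3 is at most $u'(1+p_cB)$.

- If $u'=B^{-\gamma}u$, this is at most $u$, because $1+p_cB\le1+\gamma\le B^\gamma$.
- If $u'=1$, it is at most $u+p_cB$.

So $\Psi$ grows by at most $\eta B$ per round in expectation. A false commitment forces $\Psi\ge B^r-1\ge B^r/2$ at time $T$. Its probability is therefore at most
$$\frac{2\eta BT}{B^r}=\frac{r}{B^{(r-1)/2}}\cdot\frac{48\eta K}{B^{(r-1)/2}}\le1\cdot\eta\sqrt{48K}\le\frac18 .$$
Here we used $B^{(r-1)/2}\ge2^{r-1}\ge r$, then $B^{r-1}\ge48K$, and finally $\eta^2K\le1/3072$.

*Step 3: progress.* Call a round *regular* if it starts with no false commitment and at most $L$ false admissions, and its action is rejected. The regular rounds form an initial segment of the run. Let $\tau\le T$ be their number, and let
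$$\Phi=\sum_{c\in(W\cup C)\cap C^*}\big(r+s(c)\big)\ \le\ K(2r+1)\ \le\ 3rK .$$

In a regular round, $x^*$ satisfies $C$ and violates at most $L$ members of $W$. Hence $x_t$ violates at most $\alpha L$ members of $W$, and line 2 lowers $\Phi$ by at most $\gamma\alpha L=1/4$.

The name is true with probability at least $3/4$, and it never lies in $C$. A true name in $W$ raises $\Phi$ by $1$. A true name outside $W$ raises $\Phi$ by $r$ with probability $1/r$. The expected net gain is therefore at least $1/2$.

Regularity is determined before the name is drawn, so $\mathbb E\tau/2\le3rK$. It follows that $\Pr[\tau=T]\le1/4$. Outside this event and those of Steps 1 and 2, the algorithm is accepted. The three probabilities sum to at most $1/2$.

**Part (b).** Use parameters (1), and put $\mathcal H=[m]\times[q]$ and
$$w=\lfloor\min\{\alpha m/2,\ mq/11\}\rfloor .$$
The claim is trivial if $w=0$. Draw $y$ uniformly from $[q]^m$, and let $Z=\{(i,y[i]):i\in[m]\}$ and $C^*=\mathcal H\setminus Z$. Identify an action with the set of constraints it violates. The actions are $Z$ and all $w$-subsets of $\mathcal H$. Note that $\Pr[S\subseteq Z]\le q^{-|S|}$ for every $S$.

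We define default responses that do not depend on $y$.

- On a call $(C,W)$, return a $w$-set disjoint from $C$ with the fewest members of $W$, breaking ties by a fixed rule. Report an empty region if no such set exists.
- On a played $w$-set $F$, name a uniform member of $F$.

The real generator uses the default whenever it is a legal answer. Otherwise $Z$ is the optimal action, and the generator returns it. The real channel uses the default whenever $|F\cap Z|\le\eta w$. Otherwise it accepts if $F\subseteq Z$, and names the first violated true constraint if not.

Fix a call. Its default answer can be illegal only if $Z\cap C=\emptyset$, and there are two cases.

- If the default reports an empty region, then $U=\mathcal H\setminus C$ has fewer than $w$ elements and contains $Z$.
- If the default returns $F$, then illegality means $\alpha|Z\cap W|<|F\cap W|\le w$. In particular $F\cap W\ne\emptyset$, so $U=\mathcal H\setminus(C\cup W)$ has fewer than $w$ elements. Also $|Z\cap W|<m/2$, so $|Z\cap U|>m/2$.

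In both cases, a set $U$ that is determined by the call and has size at most $mq/11$ contains more than $m/2$ elements of $Z$. By Lemma 6 this has probability at most $2^{-m/2}$. By the same lemma, a fixed $w$-set has $|F\cap Z|>\eta w$ with probability at most $2^{-\eta w}$.

Couple the real run with the run that always receives default responses, as in Lemma 7. A learner making $T$ rounds and calls in total succeeds with probability at most $T\,2^{-\min\{\eta w,\,m/2\}}$. The claim follows from
$$\min\{\eta w,\ m/2\}\ \ge\ \frac m2\min\{\alpha\eta,1\}-1\ \ge\ \frac{\min\{\alpha\eta^2K,\ \eta K\}}{24}-\frac32 .$$

**Part (c).** The learner behind (4) uses only a hard generator, and it is polynomial for $\eta=O(\log K/K)$. Conversely, any $\alpha$-generator can serve as a hard generator. Part (b) with $\alpha=1/\eta$ gives the lower bound $2^{\eta K/24-3}$. ∎

### B.5 Proof of Theorem 4

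**Part (a).** Put $b=\lfloor1/(2\eta)\rfloor$, so that $1/(4\eta)\le b\le K/2$. Maintain a viable set $C$, initially empty, and proceed in epochs.

An epoch starts with an empty batch $S$. For $b$ rounds, play an action in $\mathrm{Region}(C\cup S)$ and add the returned name to $S$. Abandon the epoch if the region becomes empty. At the end, test $C\cup S$. Add $S$ to $C$ if the union is viable, and otherwise discard the whole batch.

With conditional probability at least $1-\eta b\ge1/2$, an epoch has no false name. True constraints preserve viability, so such an epoch is either accepted or commits $b$ new true constraints. The latter happens at most $\lfloor K/b\rfloor$ times. The expected number of epochs is thus at most $2(K/b+1)$. By Markov's inequality, $4(K/b+1)$ epochs suffice with probability at least $1/2$. They use at most $4(K+b)\le6K$ rounds and $16\eta K+4$ tests.

**Part (b).** Use the Mastermind grid for $[q]^m$ with parameters (1). Draw $y$ uniformly, and fix the learner's coins.

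*Step 1: an auxiliary run.* The run maintains a pair $(Y,J)$, initially $([q]^m,[m])$, with three invariants:

1. Given the auxiliary history, including all pairs so far, $y$ is uniform in $Y$.
2. All words of $Y$ agree outside $J$.
3. For every $I\subseteq J$ and $a\in[q]^I$, at most a $(2/q)^{|I|}$ fraction of $Y$ equals $a$ on $I$.

When the learner plays $x$, the run names $c_{i,x[i]}$ for a uniform $i\in J$ and does not accept. This reveals nothing further about $y$.

When the learner makes a test, the run answers truthfully and restricts $Y$ to the words consistent with the answer. It then partitions $Y$. Starting with $R=Y$, choose by a fixed rule a pair $(I,a)$, with $I\subseteq J$ as large as possible, such that at least a $(2/q)^{|I|}$ fraction of $R$ equals $a$ on $I$. The empty set always qualifies. Remove these words from $R$ as one part, and repeat until $R$ is empty.

The new pair is $(Y',J\setminus I)$, where $Y'$ is the part containing $y$ and $I$ is its index set. Invariants 1 and 2 are immediate, and the maximality of $I$ gives invariant 3. The auxiliary run stops if $|J|<m/2$.

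*Step 2: each test removes few positions.* Let $\Delta=|J|\log_2q-\log_2|Y|$. It starts at $0$ and is nonnegative by invariant 2. A yes/no answer raises it by at most $1$ in expectation.

If $Y'$ is cut from the remainder $R$, then $|Y'|\ge|R|(2/q)^{|I|}$. The partition therefore raises $\Delta$ by at most $\log_2(|Y|/|R|)-|I|$. Let $p_1,p_2,\dots$ be the relative sizes of the parts in order of removal. Then
$$\mathbb E\log_2\frac{|Y|}{|R|}=\sum_jp_j\log_2\frac1{p_j+p_{j+1}+\cdots}\le\int_0^1\log_2\frac1u\,du<\frac32 .$$
Summing over tests gives $\mathbb E[m-|J|]\le5V/2$ at the end of the run. So $|J|$ falls below $m/2$ with probability at most $5V/m$.

*Step 3: the real channel.* Call a round *lucky* if its action agrees with $y$ on more than $\eta|J|$ positions of $J$. By invariant 3 and Lemma 6 with $\rho=2/q$, each auxiliary round is lucky with probability at most $2^{-\eta m/2}$.

The real channel can compute $(Y,J)$ from $y$ and the past tests. It follows the auxiliary rule when $|J|\ge m/2$ and the round is not lucky. On any other rejected action it names a violated true constraint. This satisfies Assumption 1.

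The two runs coincide until a lucky round occurs or $|J|<m/2$, and acceptance cannot happen earlier. The success probability is therefore at most
$$T\,2^{-\eta m/2}+5V/m .$$
If this is at least $1/2$, then $T\ge2^{\eta m/2-2}$ or $V\ge m/20$. Now apply (1). ∎

**Remark 1.** For stationary channels we obtain only a weaker bound. Guessing the test answers and applying Lemma 7 gives $2^VT\ge2^{\eta^2K/12-2}$. We do not know whether stationary channels also force $\Omega(\eta K)$ tests.

### B.6 Proof of Theorem 5

Call a minimal unsatisfiable set of $\Gamma$-constraints an *obstruction*. Measure distance in the graph that joins two variables when they occur in a common constraint. We use one published fact: *if the obstructions of $\Gamma$ have bounded diameter, then they have bounded size* (Larose et al., 2007, Lemma 2.4 with Lemma 4.2 and Corollary 4.3). The next lemma is based on a construction from the same paper.

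**Lemma 8 (Obstructions at every scale).** *If $h(\Gamma)=\infty$, there is a constant $b$ such that, for every $n\ge1$, some obstruction has size between $n$ and $bn$.*

*Proof.* Define an instance $P_n$ on variables $(k,u,v)$, where $u,v\in D$ and $k\in\{0,\dots,n\}$ is the *level*. At level $0$, identify variables with the same $u$. At level $n$, identify variables with the same $v$. For every $R\in\Gamma$ of arity $d$, all tuples $\mathbf u,\mathbf v\in R$, every $j\in[n]$ and every $\mathbf k\in\{j-1,j\}^d$, include the constraint
$$R\big((k_1,u_1,v_1),\dots,(k_d,u_d,v_d)\big).$$
There are at most $bn$ constraints, with $b$ depending only on $\Gamma$.

For $j\in[n]$, give $(k,u,v)$ the value $u$ if $k<j$ and the value $v$ otherwise. This assignment violates only constraints that meet both levels $j-1$ and $j$. These groups of constraints are disjoint for different $j$, so every unsatisfiable subset of $P_n$ has at least $n$ members. It remains to show that $P_n$ is unsatisfiable.

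Suppose that $\varphi$ satisfies $P_n$. By the cited fact, some obstruction $O$ contains constraints $c,c'$ whose variable sets are at distance at least $n$. Let $f$ satisfy $O\setminus\{c'\}$, and let $g$ satisfy $O\setminus\{c\}$. For a variable $z$, let $k(z)$ be its distance from the variables of $c$, truncated at $n$. Consider the assignment
$$z\mapsto\varphi\big(k(z),f(z),g(z)\big).$$

A constraint of $O\setminus\{c,c'\}$ is satisfied by both $f$ and $g$, and its variables lie within two consecutive levels. It maps to a constraint of $P_n$ and is therefore satisfied. The constraint $c$ lies at level $0$, where the values of $g$ may be replaced by those of $f$, so it is also satisfied. The same holds for $c'$ at level $n$, with $f$ replaced by $g$. This contradicts the unsatisfiability of $O$. ∎

**Lower bounds.** Take an obstruction of size $q$, and form $m=\lfloor K/q\rfloor$ copies of it on disjoint sets of variables. Every assignment violates a constraint in each copy. By minimality, deleting any one constraint from each copy leaves a satisfiable set. The copies are therefore the rows of a grid for $[q]^m$. A fixed action agrees with a uniform $y$ in $\mathrm{Bin}(m,1/q)$ rows.

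In case (a) with $\eta>1/h$, take $q=h$. Hoeffding's inequality gives $\beta\le e^{-2(\eta-1/h)^2m}$.

In case (b), Lemma 8 with $n=\lceil11/\eta\rceil$ supplies a size $q\in[11/\eta,\,12b/\eta]$. Lemma 6 gives $\beta\le2^{-\eta m}$, and $\eta m\ge\eta^2K/(12b)-1$.

Lemma 7 now proves both lower bounds, with $\kappa_\Gamma=1/(12b)$.

**Upper bounds.** In case (b), apply Theorem 1.

In case (a), maintain a satisfiable set $W$, initially empty. Play an action in $\mathrm{Region}(W)$ and add the returned name to $W$. If $W$ becomes unsatisfiable, delete all members of one obstruction in it. That obstruction contains the new name, so the remaining set is satisfiable. Let
$$\Phi=|W\cap C^*|-(h-1)\,|W\setminus C^*|\ \le\ K .$$

Each returned name is new to $W$, so adding it raises $\Phi$ by at least $(1-\eta)-(h-1)\eta=1-h\eta$ in expectation. A deleted obstruction has at least one false member and at most $h-1$ true members, so deletion does not lower $\Phi$. The expected number of rejections is therefore at most $K/(1-h\eta)$. Markov's inequality completes the proof. ∎
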